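# Bounding the Complexity of Learning from Contradictions using Bessel's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Dhar and Gonzalez Torres (2021), which compares the Empirical Rademacher Complexity (ERC) of one class learning with and without contradictions (Universum samples). We apply Bessel's inequality to two orthogonal vectors built from a single universum sample, and then sum over the samples. No optimization problem is solved, no matrix is inverted, and no trace inequality is needed. The proof also lowers the coefficient $2m(\Delta^2+1)$ in the theorem to $(1+\Delta)^2$, where $m$ is the number of universum samples and $\Delta$ is their tolerance. An example shows that the new coefficient is optimal.

## 1. Introduction

One class classification detects anomalies with a model fitted to normal samples alone (Schölkopf et al., 2001). In many applications one can also collect samples that are neither normal nor anomalous instances of the object under study. Universum learning (Vapnik, 2006; Weston et al., 2006) uses such *contradictions* by keeping them near the decision boundary.

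Dhar and Gonzalez Torres (2021; 2024) brought this idea to deep one class models with the DOC³ algorithm. Their main theorem bounds the ERC of the resulting function class through a correlation between training and universum features. Their proof treats all universum constraints at once, which leads to a matrix inverse that must then be estimated. We show that the inverse can be avoided. Our contributions are:

1. **Proof.** We derive the whole theorem from Bessel's inequality for two vectors and the second moment of a Rademacher sum (Theorem 3.2, Appendix A).
2. **Improved Bound.** The same argument removes the factor $m$ from the theorem's coefficient.
3. **Tightness.** We give an example in which the improved bound is an equality (Section 5).

## 2. One class learning under inductive settings

Let $\phi$ be a feature map into a real Hilbert space $\mathcal G$ of any dimension, with inner product written $\mathbf w^\top\mathbf z$. The normal training samples $\mathbf x_1,\dots,\mathbf x_n$ have features $\mathbf z_i=\phi(\mathbf x_i)$. A decision function $f$ accepts $\mathbf x$ as normal when $f(\mathbf x)\ge1$.

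**Definition 2.1** (Inductive Class). For $\Lambda>0$,
$$\mathcal F_{\rm ind}=\{\mathbf x\mapsto \mathbf w^\top\phi(\mathbf x)\;:\;\|\mathbf w\|\le\Lambda\}.$$

**Definition 2.2** (ERC). For independent uniform signs $\sigma_1,\dots,\sigma_n\in\{\pm1\}$,
$$\hat{\mathcal R}_n(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\Big|\frac2n\sum_{i=1}^n\sigma_if(\mathbf x_i)\Big|.$$
The supremum over an empty class is taken to be $0$.

The ERC is the capacity term in standard margin bounds on the generalization error (Bartlett and Mendelson, 2002). Theorem 3.3 of Dhar and Gonzalez Torres (2021) is the one class version of such a bound. It motivates the comparison below but plays no part in its proof.

## 3. One class learning using Contradictions

### 3.1 Problem Formulation

We are now also given samples $\mathbf x_1^*,\dots,\mathbf x_m^*$, with $m\ge1$, from a universum domain $\mathcal X_U^*$. Their features are $\mathbf u_j=\phi(\mathbf x_j^*)$. DOC³ penalizes universum samples whose score differs from the threshold $1$ by more than $\Delta$. Its authors associate the following class with this penalty.

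**Definition 3.1** (Universum Class). For $\Delta\ge0$,
$$\mathcal F_{\rm univ}=\{f\in\mathcal F_{\rm ind}\;:\;|f(\mathbf x^*)-1|\le\Delta\ \text{ for all }\mathbf x^*\in\mathcal X_U^*\}.$$

### 3.2 Analysis of the Complexity bound

Let $Z$ have the rows $\mathbf z_1^\top,\dots,\mathbf z_n^\top$, and let $V$ have the $2m$ rows $\mathbf u_1^\top,\dots,\mathbf u_m^\top,-\mathbf u_1^\top,\dots,-\mathbf u_m^\top$. We assume $Z\ne0$, since otherwise both complexities vanish. With $I$ the $2m\times2m$ identity and $\gamma\ge0$, put
$$\Sigma(\gamma)=\frac{\gamma\operatorname{tr}(VZ^\top ZV^\top)}{\operatorname{tr}(Z^\top Z)\,\operatorname{tr}(I+\gamma VV^\top)},\qquad K(\gamma)=\Big[1+\frac{2\gamma m(\Delta^2+1)}{\Lambda^2}\Big]^{1/2}.$$

**Theorem 3.2 (Empirical Rademacher Complexity).**

(a) $\hat{\mathcal R}_n(\mathcal F_{\rm univ})\le\hat{\mathcal R}_n(\mathcal F_{\rm ind})$.

(b) For every fixed $\phi$,
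$$\text{(i)}\quad \hat{\mathcal R}_n(\mathcal F_{\rm ind})\le\frac{2\Lambda}{n}\sqrt{\sum_{i=1}^n\|\mathbf z_i\|^2},$$
$$\text{(ii)}\quad \hat{\mathcal R}_n(\mathcal F_{\rm univ})\le\frac{2\Lambda}{n}\sqrt{\sum_{i=1}^n\|\mathbf z_i\|^2}\;\inf_{\gamma\ge0}K(\gamma)\,[1-\Sigma(\gamma)]^{1/2}.$$

Moreover, (ii) remains true when $K$ is replaced by
$$K_0(\gamma)=\Big[1+\frac{\gamma(1+\Delta)^2}{\Lambda^2}\Big]^{1/2}\le K(\gamma).$$

Parts (a) and (b) are Theorem 3.4 of Dhar and Gonzalez Torres (2021). We write $\inf$ for their $\min$ because it need not be attained. The statement about $K_0$ is our addition. The proof is in Appendix A.

The substance of the theorem is (b)(ii). Both traces involving $V$ are sums over the rows of $V$. So it is enough to prove an inequality for one row and add up, and the inequality for one row is Bessel's.

## 4. Existing Approaches and Related Works

Part (a) is monotonicity of the ERC, and part (b)(i) is the classical bound for a ball (Bartlett and Mendelson, 2002, Lemma 22). We keep their usual proofs.

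**Classes restricted by unlabeled data.** Rosenberg and Bartlett (2007) bound the ERC of co-regularized kernel classes by a matrix computation. Sindhwani and Rosenberg (2008) simplify their proof by absorbing the quadratic penalty into the norm and deriving the new reproducing kernel. The formula for that kernel still contains a matrix inverse. Tulabandhula and Rudin (2014) treat linear and quadratic side constraints by convex duality and circumscribing ellipsoids.

**The proof for DOC³.** The only earlier proof of (b)(ii) known to us is that of Dhar and Gonzalez Torres, which follows Rosenberg and Bartlett. We compare with Appendix A.4 of the arXiv version; we have not examined the proof in the journal version. The two arguments differ as follows.

- **(Tools)** The earlier proof encloses the class in an ellipsoid and maximizes over it using $(I+\gamma V^\top V)^{-1/2}$. It then applies the Sherman–Morrison–Woodbury formula and removes the remaining inverse with a trace inequality of Patel and Toda (1979). The reproducing kernel viewpoint would shorten the maximization, but it would leave the kernel to be computed and the inverse to be estimated. We replace all these steps by the scalar inequality (2) and a sum.
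- **(Constraints)** The earlier proof asserts that feasible weights satisfy $\mathbf w^\top V^\top V\mathbf w\le2m(\Delta^2+1)$. This can fail for $\Delta>0$: if every $\mathbf w^\top\mathbf u_j$ equals $1+\Delta$, the left side is $2m(1+\Delta)^2$. That step can be repaired by using only the first $m$ rows of $V$. We need only $|\mathbf w^\top\mathbf u_j|\le1+\Delta$, for one $j$ at a time, and this is why the factor $m$ disappears.

**Borrowed ideas.** Combining the two constraints into $\|\mathbf w\|^2+\gamma(\mathbf w^\top\mathbf v)^2$ is the one sample version of the quadratic form used in the works above. The two vector case of Bessel's inequality is also known, after rearrangement, as Ostrowski's inequality (see Varošanec, 2004). Our orthogonal pair is the simplest instance of the relation between the graph of an operator and that of its adjoint (von Neumann, 1932). What we add is the reduction to a single universum sample and the use of this pair to handle it.

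## 5. Examples

### 5.1 The improved bound is attained

Fix any $m\ge1$, $\gamma\ge0$, $\Delta\ge0$ and $\Lambda\ge B:=1+\Delta$. Put $r=\sqrt{\Lambda^2-B^2}$ and $\Gamma=\Lambda^2+\gamma B^2$. In $\mathcal G=\mathbb R^2$, let every universum point have the feature $(1,0)$. Take $n=1$ and $\mathbf z_1=((1+\gamma)B,\,r)$.

The weight $\mathbf w=(B,r)$ is feasible, so $\hat{\mathcal R}_1(\mathcal F_{\rm univ})\ge2\,\mathbf w^\top\mathbf z_1=2\Gamma$. On the other hand, $\Lambda^2K_0(\gamma)^2=\Gamma$ and
$$\|\mathbf z_1\|^2[1-\Sigma(\gamma)]=(1+\gamma)^2B^2+r^2-\gamma(1+\gamma)B^2=\Gamma.$$
The improved bound at this $\gamma$ is therefore exactly $2\Gamma$. Hence no coefficient smaller than $(1+\Delta)^2$ is valid in general.

### 5.2 Effect of the number of universum samples

Suppose $\|\mathbf u_j\|\le R$ for all $j$. The inequality $\|Z\mathbf u_j\|^2\le\operatorname{tr}(Z^\top Z)\|\mathbf u_j\|^2$ gives $1-\Sigma(\gamma)\ge1/(1+\gamma R^2)$. So once $2m(\Delta^2+1)\ge\Lambda^2R^2$, the infimum in (ii) equals $1$, and the bound with $K$ coincides with the inductive bound (i).

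The bound with $K_0$ need not do so. Take $\Delta=0$, $\Lambda=\sqrt2$ and $\gamma=2$ in Section 5.1, so that $\mathbf z_1=(3,1)$. For every $m$, the bound with $K$ is the inductive value $4\sqrt5\approx8.94$, whereas the bound with $K_0$ is the exact value $8$.

## 6. Conclusions

The ERC theorem for learning from contradictions follows from Bessel's inequality, applied to each universum sample and summed. This proof needs no matrix analysis, and it yields an optimal coefficient that does not grow with the size of the universum. As in the original theorem, the explicit bounds concern a fixed feature map.

## A. Proofs

### A.1 Proof of Theorem 3.2

Put $\mathbf s=\sum_i\sigma_i\mathbf z_i$ and $T=\sum_i\|\mathbf z_i\|^2=\operatorname{tr}(Z^\top Z)$. A function $f$ with weight $\mathbf w$ satisfies $\sum_i\sigma_if(\mathbf x_i)=\mathbf w^\top\mathbf s$. Since $\mathbb E\,\sigma_i\sigma_k=0$ for $i\ne k$, every $\mathbf v\in\mathcal G$ satisfies
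$$\mathbb E\|\mathbf s\|^2=T,\qquad \mathbb E(\mathbf v^\top\mathbf s)^2=\sum_i(\mathbf v^\top\mathbf z_i)^2=\|Z\mathbf v\|^2.\tag{1}$$

**Part (a).** The supremum for $\mathcal F_{\rm univ}$ runs over a subset of $\mathcal F_{\rm ind}$. ∎

**Part (b)-(i).** By Cauchy–Schwarz and (1), $\hat{\mathcal R}_n(\mathcal F_{\rm ind})\le\frac{2\Lambda}n\,\mathbb E\|\mathbf s\|\le\frac{2\Lambda}n\sqrt T$. ∎

**Part (b)-(ii).** Fix $\gamma\ge0$ and put $\Gamma=\Lambda^2+\gamma(1+\Delta)^2$. Let $M=\sup|\mathbf w^\top\mathbf s|$, taken over the weights $\mathbf w$ feasible for $\mathcal F_{\rm univ}$.

Take a feasible $\mathbf w$ and a row $\mathbf v^\top$ of $V$, so that $|\mathbf w^\top\mathbf v|\le1+\Delta$. In $\mathcal G\oplus\mathbb R$, the vectors
$$\mathbf a=(\mathbf w,\ \sqrt\gamma\,\mathbf w^\top\mathbf v),\qquad \mathbf b=(\sqrt\gamma\,\mathbf v,\ -1)$$
are orthogonal, with $\|\mathbf a\|^2\le\Gamma$ and $\|\mathbf b\|^2=1+\gamma\|\mathbf v\|^2$. By Bessel's inequality, the squared components of $(\mathbf s,0)$ along $\mathbf a$ and $\mathbf b$ sum to at most $\|\mathbf s\|^2$. Hence
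$$\frac{(\mathbf w^\top\mathbf s)^2}{\Gamma}+\frac{\gamma\,(\mathbf v^\top\mathbf s)^2}{1+\gamma\|\mathbf v\|^2}\le\|\mathbf s\|^2.\tag{2}$$
(If $\mathbf w=0$, or if the class is empty, the first term is $0$ and we use $\mathbf b$ alone.)

Take the supremum over $\mathbf w$ in (2), and then the expectation. By (1),
$$\gamma\|Z\mathbf v\|^2\le\big(1+\gamma\|\mathbf v\|^2\big)\Big(T-\frac{\mathbb EM^2}{\Gamma}\Big).$$
Summing over the $2m$ rows of $V$ gives
$$\gamma\operatorname{tr}(VZ^\top ZV^\top)\le\operatorname{tr}(I+\gamma VV^\top)\Big(T-\frac{\mathbb EM^2}{\Gamma}\Big),$$
that is, $\mathbb EM^2\le\Gamma\,T\,[1-\Sigma(\gamma)]$. Since $\Gamma=\Lambda^2K_0(\gamma)^2$,
$$\hat{\mathcal R}_n(\mathcal F_{\rm univ})=\frac2n\,\mathbb EM\le\frac2n\sqrt{\mathbb EM^2}\le\frac{2\Lambda}n\sqrt T\;K_0(\gamma)\,[1-\Sigma(\gamma)]^{1/2}.$$
Finally, $K_0\le K$ because $(1+\Delta)^2\le2(\Delta^2+1)\le2m(\Delta^2+1)$. Taking the infimum over $\gamma$ proves (ii) with $K_0$ and with $K$. ∎
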